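# Tight Complexity of AdaGrad-Norm and Its Decorrelated Variant for Non-convex Stochastic Optimization under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Crawshaw and Liu (2025) proved that Decorrelated AdaGrad-Norm needs $\Omega(\Delta^2L_1^2\sigma^2\epsilon^{-4})$ stochastic gradients to find an $\epsilon$-stationary point of an $(L_0,L_1)$-smooth function. Here $\Delta$ is the initial gap, $\sigma$ bounds the noise, and the stabilization constant $\gamma$ must be at most about $\Delta L_1$. We determine the complexity of this algorithm, with its best step size, up to universal constants for every $\gamma>0$ and all $L_0,L_1,\sigma$. It contains the term $\Delta^2L_1^2(\Delta^2L_1^2+\sigma^2)\sigma^2\gamma^{-2}\epsilon^{-4}$, so for fixed $\gamma$ the dependence on $\Delta L_1$ is quartic. We also prove the lower bound $\Omega(\Delta^2L_1^2\sigma^2\epsilon^{-4})$ for the original AdaGrad-Norm, with no restriction on either hyperparameter, and give a matching upper bound.

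## 1 Introduction

Relaxed smoothness, or $(L_0,L_1)$-smoothness (J. Zhang et al., 2020), lets the curvature of an objective grow with its gradient norm. It is a common model for the study of adaptive step sizes. AdaGrad-Norm converges in this model (Faw et al., 2023; Wang et al., 2023), but its guarantees depend on higher powers of $\Delta$ and $L_1$ than those of clipped or normalized SGD.

Crawshaw and Liu (2025, Theorem 1) showed that such a loss is unavoidable for the decorrelated variant, whose step size omits the current gradient. For $L_0\le\Delta L_1^2$, $\gamma\le\tilde O(\Delta L_1)$ and small $\epsilon$, their lower bound is
$$\Omega\left(\frac{\Delta^2L_1^2\sigma^2}{\epsilon^4}+\frac{\Delta L_0\sigma^2\log(1+\sigma^2/\gamma^2)}{\epsilon^4}+\frac{\Delta^2L_1^2}{\epsilon^2}\right).\tag{1}$$
They removed the condition on $\gamma$ only for $\sigma=0$. Moreover, the upper bound with which they compare (1) is for the original AdaGrad-Norm, which (1) does not cover. We therefore ask:

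> ***How many gradients do these two algorithms need under relaxed smoothness, and can any choice of hyperparameters remove the higher-order dependence on $\Delta L_1$?***

**Table 1.** Leading terms for $\epsilon\le\sigma$ and $L_0\le\Delta L_1^2$, with the step size tuned. The first two rows assume bounded variance, and the others bounded noise.

| Algorithm | Complexity | Scope |
|---|---|---|
| Best possible (Liang and Luo, 2026) | $\Theta\big(\frac{\Delta L_0\sigma^2}{\epsilon^4}+\frac{\Delta L_1\sigma^2}{\epsilon^3}\big)$ | all first-order methods |
| AdaGrad-Norm (Wang et al., 2023) | $\tilde O\big(\frac{\Delta^2L_1^2\sigma^2}{\epsilon^4}+\frac{\sigma^6}{\gamma^2\epsilon^4}\big)$ | constant success probability |
| Decorrelated (Crawshaw and Liu, 2025) | $\Omega\big(\frac{\Delta^2L_1^2\sigma^2}{\epsilon^4}\big)$ | $\gamma\le\tilde O(\Delta L_1)$ |
| **Decorrelated (Theorem 1)** | $\tilde\Theta\big(\frac{\Delta^2L_1^2\sigma^2}{\epsilon^4}\big(1+\frac{\Delta^2L_1^2+\sigma^2}{\gamma^2}\big)\big)$ | every $\gamma$ |
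| **AdaGrad-Norm (Theorem 2)** | $\Omega\big(\frac{\Delta^2L_1^2\sigma^2}{\epsilon^4}\big)$ | every $\gamma$; attained for large $\gamma$ |

We make three contributions.

1. Theorem 1 gives matching upper and lower bounds for Decorrelated AdaGrad-Norm, including logarithmic factors. It raises the first and third terms of (1) by a factor of at least $1+(\Delta^2L_1^2+\sigma^2)/\gamma^2$, and it drops the conditions on $\gamma$ and $L_0$.
2. Theorem 2 determines the complexity of the original AdaGrad-Norm when both hyperparameters are tuned.
3. Lemma 1 removes the critical points of a hard objective by adding one coordinate. This makes our lower bounds uniform in $L_0\ge0$.

Sections 2 and 3 give background and definitions. Sections 4 and 5 present the theorems, and Section 6 discusses their scope. Full proofs are in the appendices.

## 2 Related Work

**Relaxed Smoothness.** J. Zhang et al. (2020) and B. Zhang et al. (2020) analyzed clipping under this condition. Li et al. (2023) analyzed unclipped methods by bounding the gradient through the optimality gap, as our upper bound also does. Liang and Luo (2026) found the minimax complexity under moment bounds on the noise. Their construction, like ours, starts from a function whose Hessian is controlled by its gradient alone.

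**Adaptive Gradient Methods.** AdaGrad is due to Duchi et al. (2011) and McMahan and Streeter (2010). For smooth non-convex objectives, Ward et al. (2020) studied the norm version and Li and Orabona (2019) the decorrelated one. Wang et al. (2023) showed that convergence under relaxed smoothness requires a sufficiently small step size. We use a simple form of their telescoping argument for correlated step sizes.

**Lower Bounds.** The closest work is Crawshaw and Liu (2025). We adopt their problem formulation, their use of noise to inflate the accumulator, and their divergent trajectory that jumps across ever steeper valleys. The split into large and small step sizes goes back to J. Zhang et al. (2020). Raising the objective through noise in fresh coordinates is an idea of Drori and Shamir (2020). Lower bounds that throw SGD onto a gentle slope appear in Yang et al. (2023) and, through a rare noise event, in Fatkhullin et al. (2025). Jiang et al. (2025) and Z. Liu (2026) proved that AdaGrad loses a logarithmic factor already for smooth objectives.

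## 3 Problem Statement

### 3.1 Optimization Objectives

Fix $\Delta>0$ and $L_0,L_1,\sigma\ge0$ with $L_0+L_1>0$, and read $1/0$ as $\infty$. An instance consists of $f\in C^1(\mathbb R^d)$ and a stochastic gradient $g(\mathbf x,\xi)$, in any finite dimension $d$.

**Assumption 1.** We have $f(\mathbf 0)-\inf f\le\Delta$. Whenever $\|\mathbf x-\mathbf x'\|\le1/L_1$,
$$\|\nabla f(\mathbf x)-\nabla f(\mathbf x')\|\le(L_0+L_1\|\nabla f(\mathbf x)\|)\,\|\mathbf x-\mathbf x'\|.$$

**Assumption 2.** At every $\mathbf x$, $\mathbb E\,g(\mathbf x,\xi)=\nabla f(\mathbf x)$, and $\|g(\mathbf x,\xi)-\nabla f(\mathbf x)\|\le\sigma$ almost surely.

Let $\mathcal F$ be the class of such instances. Crawshaw and Liu call it $\mathcal F_{\rm as}(\Delta,L_0,L_1,\sigma)$.

### 3.2 Optimization Algorithms

Both algorithms have parameters $\eta,\gamma>0$ and start at $\mathbf x_0=\mathbf 0$. With $\mathbf g_t=g(\mathbf x_t,\xi_t)$ and independent samples $\xi_t$, they set
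$$\mathbf x_{t+1}=\mathbf x_t-\eta_t\mathbf g_t,\qquad b_t^2=\gamma^2+\sum_{i<t}\|\mathbf g_i\|^2 .$$
**Decorrelated AdaGrad-Norm** ($A_{\rm DAN}$) uses $\eta_t=\eta/b_t$. **AdaGrad-Norm** ($A_{\rm AN}$) uses $\eta_t=\eta/b_{t+1}$.

### 3.3 Complexity

We use the same measure as (1):
$$\mathcal T(A,\mathcal F,\epsilon)=\sup_{\mathcal F}\ \min\Big\{T\ge1:\ \min_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|<\epsilon\Big\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Throughout,
$$G=\max\{\Delta L_1,\sqrt{\Delta L_0}\},\qquad s^2=\sigma^2+\epsilon^2,\qquad M=\frac{G^2s^2}{\epsilon^4},\qquad N=\frac{\Delta L_0s^2}{\epsilon^4}\le M .$$
**All theorems and lemmas about the algorithms assume $0<\epsilon\le cG$, for a small universal constant $c$.** Up to the value of $c$, this is the whole nontrivial range, because $\|\nabla f(\mathbf 0)\|\le4G$ (Lemma 6).

## 4 Decorrelated AdaGrad-Norm

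**Theorem 1.** *For $\gamma>0$, define*
$$K=\frac{G^2+\sigma^2}{\gamma^2}+\log\Big(1+\frac{\sigma^4}{G^2\gamma^2}\Big),\qquad \Lambda=\log\Big(1+\frac{G^2s^4}{\gamma^2\epsilon^4}\Big).$$
*Then, for every $\gamma>0$,*
$$\inf_{\eta>0}\mathcal T(A_{\rm DAN},\mathcal F,\epsilon)\ \asymp\ U:=\frac{\sigma^2+\epsilon^2}{\epsilon^4}\Big(G^2(1+K)+\Delta L_0\Lambda\Big).$$
*If $\gamma\le G$, the lower bound holds almost surely: for every $\eta$ there is an instance on which the first $\Omega(U)$ iterates all have gradient norm at least $\epsilon$.*

In our notation, $U=M(1+K)+N\Lambda$. Appendix A contains the proof. We note four consequences.

**(1)** Each term of (1) is at most $U$. In addition, for all $\eta$ and $\gamma$,
$$\mathcal T(A_{\rm DAN},\mathcal F,\epsilon)\gtrsim\frac{\Delta^4L_1^4\sigma^2}{\gamma^2\epsilon^4}+\frac{\Delta^2L_1^2\sigma^4}{\gamma^2\epsilon^4}+\frac{\Delta^4L_1^4}{\gamma^2\epsilon^2}.$$
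The gain is largest for the small values of $\gamma$ used in practice.

**(2)** The bound $\Omega(\Delta^2L_1^2\sigma^2\epsilon^{-4})$ holds for every $\gamma$. This settles the stochastic case of the question in the last appendix of Crawshaw and Liu (2025).

**(3)** Decorrelation has a polynomial cost. Suppose $G=\Delta L_1$, $\epsilon\le\sigma\le G$ and $\gamma\le G$. Up to logarithms, our almost sure lower bound exceeds the AdaGrad-Norm guarantee in Table 1 by the factor $\min\{G^2/\gamma^2,G^4/\sigma^4\}$.

**(4)** Taking $L_1=0$ gives the tight complexity for ordinary smooth objectives.

### 4.1 Proof Outline

**Removing critical points.** In one dimension, reversing a slope $w$ takes a distance of order $L_1^{-1}\log(1+L_1w/L_0)$, which is unbounded as $L_0\to0$. With an extra coordinate, the gradient can rotate instead.

**Lemma 1.** *Let $F,w,\theta\in C^2(\mathbb R^d)$ satisfy $0<w\le C_1F$, $|\theta|\le1$ and $\partial_1F=\theta w$. Suppose that, for $k=1,2$,*
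$$\|\nabla^kF\|\le C_1w,\qquad\|\nabla^kw\|\le C_1w,\qquad\|\nabla^k\theta\|\le C_1 .$$
*Define*
$$f(\mathbf x,z)=P+\sqrt{F(\mathbf x)^2+P^2},\qquad P=w(\mathbf x)\big(\sinh z-\theta(\mathbf x)^2z\big).$$
*Then $f>0$, $f(\mathbf x,0)=F(\mathbf x)$ and $\nabla f(\mathbf x,0)=(\nabla F,(1-\theta^2)w)$. Moreover, $\|\nabla^2f\|\le C_2\|\nabla f\|$ everywhere, where $C_2$ depends only on $C_1$.*

We call $f$ the *lift* of $F$. Where $\theta=\pm1$, its gradient at $z=0$ has no $z$-component.

**Climbing and then descending slowly.** The source of the quartic term is that early steps can do harm without causing divergence. Suppose $G=\Delta L_1$. Our objective makes the first steps raise the function value to order $G\eta\sqrt K$. The algorithm must then descend on a slope of about $\epsilon$, where $T$ steps lower the value by only $O(\eta\epsilon^2\sqrt T/s)$. The parameter $\eta$ cancels, leaving $T\gtrsim MK$.

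**Lemma 2.** *For either algorithm and all $\eta,\gamma$, some instance in $\mathcal F$ has $\|\nabla f(\mathbf x_t)\|\ge\epsilon$ almost surely for all $t<T_*$, where*
$$T_*\gtrsim\frac{G^2}{\epsilon^2}+\frac{\Delta\gamma}{\eta\epsilon^2}+\frac{\Delta^2s^2}{\eta^2\epsilon^4}.$$
*For $A_{\rm DAN}$, also $T_*\gtrsim MK$.*

**Divergence for arbitrary $\gamma$.** When $\gamma$ is very large, $K$ is small and the first steps can be short. An unlikely run of noise can still push the iterate up a long ramp of slope at most $\sigma/2$. Beyond the ramp, the objective falls steeply enough to produce a long step, after which the gradients grow geometrically. This growth outweighs the small probability of the run.

**Lemma 3.** *There is a universal $C$ with the following property. Suppose*
$$G=\Delta L_1,\qquad \eta\ge\frac C{L_1},\qquad\frac\eta\gamma\ge\frac{C\epsilon^2}{\Delta L_1^2s^2}.$$
*Then, for either algorithm, some two-dimensional instance in $\mathcal F$ has $\mathbb E\|\nabla f(\mathbf x_t)\|\ge\epsilon$ for all $t$. If $\gamma\le G$, its oracle is exact.*

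**The logarithmic term.** The next lemma refines the Drori–Shamir argument used for (1), by keeping the contribution of the whole trajectory.

**Lemma 4.** *Let $\sigma\ge\epsilon$. For either algorithm and all $\eta,\gamma$, some instance in $\mathcal F$ has $\|\nabla f(\mathbf x_t)\|=\epsilon$ almost surely for all $t<n$, where $n\gtrsim N$. For $A_{\rm DAN}$, if $N$ exceeds a universal constant, then also $n\gtrsim N\log(1+Ns^2/\gamma^2)$.*

**The matching upper bound.** We first show that all steps are short on every sample path. We then absorb the curvature error multiplicatively while the accumulator is small, and additively afterwards.

**Lemma 5.** *For every $\gamma>0$, some $\eta$ gives $\mathcal T(A_{\rm DAN},\mathcal F,\epsilon)\lesssim U$. The same holds for $A_{\rm AN}$ when $\gamma\ge\sigma^2/G$.*

## 5 AdaGrad-Norm

**Theorem 2.** *For all $\eta,\gamma>0$,*
$$\mathcal T(A_{\rm AN},\mathcal F,\epsilon)\gtrsim\frac{(\Delta^2L_1^2+\Delta L_0)(\sigma^2+\epsilon^2)}{\epsilon^4}.$$
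*If $\gamma\le G$, this holds almost surely in the sense of Theorem 1. If $\gamma\ge Gs^2/\epsilon^2$, some $\eta$ attains the bound up to a universal constant.*

Thus the term $\Delta^2L_1^2\sigma^2\epsilon^{-4}$ in the guarantee of Wang et al. (2023) is necessary for the algorithm they analyze. When $L_0\le L_1\epsilon$, fully tuned AdaGrad-Norm is slower than the optimal method of Liang and Luo (2026) by a factor $\Omega(\Delta L_1/\epsilon)$.

### 5.1 Proof Outline

AdaGrad-Norm never moves farther than $\eta$ in one step. The divergent construction behind (1) has valleys of unbounded width, so it does not apply. After lifting, valleys of width $O(1/L_1)$ suffice at every height, which is why Lemma 3 covers both algorithms. If either step size condition of that lemma fails, Lemma 2 gives slow convergence. Appendix B completes the argument.

## 6 Discussion and Conclusion

With both hyperparameters tuned, the two algorithms have the same complexity $\Theta(M)$. For small $\gamma$ they can differ polynomially, because the decorrelated algorithm does not normalize its first gradient.

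**Limitations.** For $\gamma>G$, the term $M$ may rely on a rare event, and we claim it only for the in-expectation measure $\mathcal T$. We do not determine the complexity of $A_{\rm AN}$ for each fixed small $\gamma$. The lower bounds carry over to bounded variance, but the upper bound uses bounded noise and a step size chosen from the problem parameters. Coordinate-wise methods are not treated.

## A Proof of Theorem 1

### A.1 Preliminary Definitions

Put $R=\Delta/G$. Then $L_1R\le1$, $L_0R\le G$ and $L_0R^2\le\Delta$.

**Cutoffs.** Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\mu(u)=\int_{-\infty}^u\chi$. Then $(u-1)_+\le\mu(u)\le u_+$ and $\int_0^\infty e^{-\mu}\le2$.

**Bumps.** Given $a_0,\dots,a_{n-1}>0$, define on $\mathbf q=(q_0,\dots,q_n)$
$$Q(\mathbf q)=\sum_{i<n}a_i^2\,\chi(|q_i|/a_i).$$
This function does not depend on $q_n$. Its Hessian is diagonal, so $\|\nabla^2Q\|\lesssim1$. Since $Q\ge0$, it follows that $\|\nabla Q\|^2\lesssim Q$. For $t\le n$, if $|q_i|=a_i$ for $i<t$ and $q_i=0$ for $t\le i<n$, then
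$$\nabla Q=\mathbf 0,\qquad Q=\sum_{i<t}a_i^2.\tag{2}$$

**Fresh-coordinate oracle.** Suppose the variables include $(y,\mathbf q)$, and fix numbers $0=y_0<y_1<\cdots$. This oracle adds $\pm\sigma$, with equal probabilities, to one coordinate of the gradient. It uses coordinate $q_t$ if $y=y_t$ for some $t<n$, and coordinate $q_n$ otherwise. It satisfies Assumption 2.

**Rescaling.** Replace $f$ and $g$ by $rf(\cdot/r)$ and $g(\cdot/r,\xi)$. This preserves gradient norms and noise, multiplies the gap by $r$, and divides the Hessian by $r$. The new iterates with parameter $\eta$ are $r$ times the old iterates with parameter $\hat\eta=\eta/r$. In A.2 and A.3 we work before rescaling, so $\eta_t$ is computed from $\hat\eta$.

### A.2 Proof of Lemma 2

Let $r=C_0R$, for a large universal $C_0\ge1$, and let $h=\Delta/(12r)=G/(12C_0)$. Taking $c$ small ensures $h\ge16\epsilon$.

Let $\eta_t^\circ$ be the step sizes the algorithm would use if every stochastic gradient had squared norm $h^2+\sigma^2$. Set
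$$n=\Big\lfloor\frac{\sigma^2}{4h^2}\Big\rfloor,\qquad a_i=\sigma\eta_i^\circ,\qquad\ell=\max\Big\{10,\ h\eta_0^\circ,\ \Big(\sum_{i<n}a_i^2\Big)^{1/2}\Big\}.$$

**The objective.** Define
$$u_1=\frac{\ell+1}2,\qquad u_2=u_1+1+\log\frac h\epsilon,\qquad u_3=u_1+\frac{h\ell}{4\epsilon},$$
$$w(y)=(h-\epsilon)e^{-\mu(y-u_1)}+\epsilon e^{-\mu(y-u_3)}.$$
The function $w$ is nonincreasing, and $|w'|,|w''|\lesssim w$. It equals $h$ for $y\le u_1$, is at most $2\epsilon$ for $y\ge u_2$, and is at least $\epsilon$ for $y\le u_3$. Also $\int_{u_1}^\infty w\le2h+h\ell/4$.

On the variables $(y,\mathbf q)$, let
$$\rho=\sqrt{100+Q},\qquad m=\rho+\mu(2y-\rho),\qquad p=\ell-\mu(\ell-m),$$
$$F=h(1+p)-\int_0^yw,\qquad\theta=2\chi(\ell-m)\chi(2y-\rho)-1 .$$
The bounds on $Q$ show that $\rho$ has universally bounded first and second derivatives. Hence so do $m$, $p$ and $\theta$. Moreover,
$$m\ge\max\{\rho,2y-1\}\ge y,\qquad\min\{m,\ell\}\le p\le m+1 .$$

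For $y\le u_1$, we have $w=h$ and $p\ge y$, so $F=h(1+p-y)\ge h$. For $y\ge u_1$, we have $m\ge\ell$, so $p=\ell$, $\theta=-1$ and
$$F\ge h(\ell+1)/2-2h-h\ell/4\ge h .$$
In both regions, $\partial_yF=\theta w$ and $\|\nabla F\|,\|\nabla^2F\|\lesssim w$. Thus Lemma 1 applies with a universal $C_1$. Since $m(\mathbf 0)=10$, we have $rF(\mathbf 0)\le12rh=\Delta$.

If $G=\Delta L_1$, let $f$ be the lift of $F$. Its rescaled Hessian has norm at most $(C_2/C_0)L_1\|\nabla f\|$. Otherwise let $f=F$, whose rescaled Hessian has norm $\lesssim h/r=L_0/(12C_0^2)$. For large $C_0$, Lemma 6(a) gives Assumption 1 in both cases.

**The trajectory.** Define $y_0=0$ and $y_{t+1}=y_t+\eta_tw(y_t)$, where $\eta_t$ is computed from the squared norms $w(y_i)^2+\sigma^2$. Use the fresh-coordinate oracle for this sequence.

For $t\le n$, induction and Cauchy–Schwarz give $w(y_t)=h$ and $\eta_t=\eta_t^\circ$, because
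$$2y_t=2h\sum_{i<t}\eta_i^\circ\le2h\sqrt n\Big(\sum_{i<t}(\eta_i^\circ)^2\Big)^{1/2}\le\Big(\sum_{i<t}a_i^2\Big)^{1/2}\le\ell.\tag{3}$$

We claim that $\mathbf x_t$ has the following coordinates:

- $y=y_t$, and $z=0$ if that coordinate is present;
- $|q_i|=a_i$ for $i<\min\{t,n\}$;
- $q_i=0$ for $t\le i<n$.

Suppose this holds at time $t$. If $t\le n$, then (2) and (3) give $2y_t\le\rho$, so $\theta=-1$. If $t>n$, then $m\ge\max\{\rho,y_1\}\ge\ell$, so again $\theta=-1$. Since $\nabla Q=\mathbf 0$, we obtain $\nabla f(\mathbf x_t)=-w(y_t)\mathbf e_1$. The update then gives the claim at time $t+1$.

**The number of steps.** Let $T_*$ be the first $t$ with $y_t>u_3$. We may assume it is finite. Before $T_*$, the gradient norm is at least $\epsilon$. Therefore $\eta_i\le\min\{\eta_0,\hat\eta/(s\sqrt i)\}$ for $1\le i<T_*$.

Each step increases $y$ by at most $h\eta_0\le\ell$, so the first $y_t\ge u_2$ is at most $u_2+\ell$. Using $h\ge16\epsilon$ and $\ell\ge10$,
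$$2\epsilon\sum_{1\le i<T_*}\eta_i\ \ge\ u_3-u_2-\ell\ \ge\ \frac{h\ell}{8\epsilon}.$$
Hence
$$T_*\ge\max\Big\{\frac{h\ell}{16\eta_0\epsilon^2},\ \Big(\frac{h\ell s}{32\hat\eta\epsilon^2}\Big)^2\Big\}.\tag{4}$$
The first assertion follows from $\ell\ge h\eta_0$, $\ell\ge10$, $\eta_0\le\hat\eta/\gamma$ and $hr=\Delta/12$.

For $A_{\rm DAN}$, it suffices by (4) to prove $\ell^2/\hat\eta^2\gtrsim K$. We always have $\ell/\hat\eta\ge h/\gamma$. If $\sigma<2h$, then $K\le3G^2/\gamma^2$, and we are done. Otherwise $n\ge\sigma^2/(8h^2)\ge\sigma^2/G^2$, and
$$\frac{\ell^2}{\hat\eta^2}\ge\sum_{i<n}\frac{\sigma^2}{\gamma^2+i(h^2+\sigma^2)}\ge\max\Big\{\frac{\sigma^2}{\gamma^2},\ \frac45\log\Big(1+\frac{\sigma^4}{G^2\gamma^2}\Big)\Big\}.$$
The last step uses the first summand for one bound and an integral comparison for the other. ∎

### A.3 Proof of Lemma 3

Let $r=C_0/L_1$, $D=\Delta/r$ and $H=8\gamma/\hat\eta$. We will lift a function $F$ of one variable that satisfies Lemma 1 with a universal $C_1$ and has $F(0)\le D$. For a large universal $C_0$, the rescaled lift then satisfies Assumption 1.

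Let $\kappa>0$ be a small universal constant. Taking $C$ large and $c$ small, the hypotheses give
$$\hat\eta\ge10,\qquad\epsilon\le\kappa D,\qquad H\le\kappa Ds^2/\epsilon^2.\tag{5}$$
If $\gamma\le G$, they also give $H/D\le8C_0^2/C\le1$.

**Sustaining long steps.** For a positive function $w$, define the *forward sequence* by
$$y_0=0,\qquad y_{t+1}=y_t+\eta_tw_t,\qquad w_t=w(y_t),$$
with $b_t$ and $\eta_t$ computed from the norms $w_i$. Suppose that, for some $n$,
$$w'=w\ \text{ on }[y_n,\infty),\qquad b_n\le\hat\eta w_n/4.\tag{6}$$
If $t\ge n$ and $b_t\le\hat\eta w_t/4$, then $b_{t+1}\le b_t+w_t\le\hat\eta w_t/2$. So $y_{t+1}-y_t\ge2$, which gives $w_{t+1}\ge e^2w_t$ and $b_{t+1}\le\hat\eta w_{t+1}/4$. By induction, these conclusions hold for all $t\ge n$.

Under (6), define $\Pi(y)=\prod_{t\ge n}\chi(10|y-y_t|)$. Locally, at most one factor differs from $1$, so $\Pi$ has universally bounded first and second derivatives. It vanishes at $y_t$ for every $t\ge n$. The set $\{\Pi<1\}$ meets each unit interval in measure at most $1/5$. Consequently, if $w'=w$ on $(u,y]$, then
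$$\int_u^y2(1-\Pi)w\le\frac25w(y)\sum_{j\ge0}e^{-j}\le\frac23w(y).\tag{7}$$

**Case 1: $H\le D$.** Take $w(y)=De^y$. Then (6) holds with $n=0$. Let $\theta=2\Pi-1$ and $F(y)=\int_{-\infty}^y\theta w$. By (7), $w/3\le F\le w$, so Lemma 1 applies and $F(0)\le D$. With exact gradients of the lift, the iterates are $(y_t,0)$. Their gradient norms are $w_t\ge D\ge\epsilon$.

**Case 2: $H>D$.** By (5), $\sigma\ge4\epsilon$. Put $\nu=\min\{\sigma/2,H/3\}\ge2\epsilon$, and define
$$u_0=\frac D{4\epsilon},\qquad u_1=\log\frac\nu{2\epsilon},\qquad u_2=u_1+2+\frac{7H}\nu,$$
$$w(y)=2\epsilon\exp\big(-\mu(-y-u_0)+\mu(y)-\mu(y-u_1)+\mu(y-u_2)\big).$$
Then $0\le w'\le w$ and $|w''|\lesssim w$. Further, $w=2\epsilon$ on $[-u_0,0]$, $w=\nu$ on $[u_1+1,u_2]$, and $w'=w$ on $[u_2+1,\infty)$.

Since $w(u_2+1)\le e\nu<H$, there is $u_3>u_2+1$ with $w(u_3)=H$. Integrating piece by piece gives
$$\int_{u_2-1}^{u_3+1}w\le\nu+e\nu+eH\le4H,\qquad\int_0^{u_3}w\le12H,\qquad\int_0^\infty\frac1w\lesssim\frac1\epsilon+\frac H{\nu^2}.\tag{8}$$

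*Length of the climb.* Let $n$ be the first index with $y_n\ge u_3$. We claim that $b_{t+1}\le2\gamma$ for all $t<n$. If this holds for all $i<t$, then $\eta_i\ge4/H$ for those $i$. Since $w$ is nondecreasing,
$$\sum_{i<t}w_i^2\le\frac H4\sum_{i<t}w_i(y_{i+1}-y_i)\le\frac H4\int_0^{u_3}w\le3H^2 .$$
As $w_t\le H$ and $\hat\eta\ge10$, we get $b_{t+1}^2\le\gamma^2+4H^2\le4\gamma^2$, which proves the claim.

For $t<n$, we therefore have $4/H\le\eta_t\le8/H$ and $y_{t+1}-y_t\le8$. Since $w'\le w$, this gives $\int_{y_t}^{y_{t+1}}1/w\ge4e^{-8}/H$. By (8) and (5),
$$n\lesssim\frac H\epsilon+\frac{H^2}{\nu^2}\lesssim\frac H\epsilon+\frac{H^2}{\sigma^2}\lesssim\kappa\frac{DH}{\epsilon^2}.\tag{9}$$
Finally, $b_n\le2\gamma=\hat\eta H/4\le\hat\eta w_n/4$, so (6) holds.

*The objective.* Set
$$\theta(y)=1-2\chi(y-u_2+1)+2\chi(y-u_3)\Pi(y),\qquad F(y)=\int_{-\infty}^y\theta w .$$
We check that $F\ge w/3$ on three ranges.

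- For $y\le u_2-1$, we have $\theta=1$, so $F\ge\int_{-\infty}^yw'=w$. Also $F(u_2-1)\ge7H$.
- On $[u_2-1,u_3+1]$, (8) gives $F\ge3H\ge w$.
- For $y\ge u_3+1$, we have $\theta=2\Pi-1$. By (7), $F(y)\ge F(u_3+1)-w(u_3+1)+w(y)/3\ge w(y)/3$.

Thus Lemma 1 applies, and $F(0)\le2\epsilon(u_0+2)\le D$. Let $f$ be the lift.

At points $(y,0)$ with $0\le y\le u_2$, the oracle returns $-w\mathbf e_1$ or $2\nabla f+w\mathbf e_1$, with equal probabilities. It is exact elsewhere. At these points $\|\nabla f\|\le w\le\sigma/2$, so Assumption 2 holds.

*Early times.* With probability $1/2$, $\mathbf g_0=6\epsilon\mathbf e_1$. The iterate then moves left along $z=0$, by at most $48\epsilon/H$ per step. Its gradient norm is $2\epsilon$ while $y\ge-u_0$. Hence $\mathbb E\|\nabla f(\mathbf x_t)\|\ge\epsilon$ for $t\le DH/(192\epsilon^2)$. By (9), this range contains every $t\le2n$ when $\kappa$ is small.

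*Late times.* We have $\theta(y_t)=-1$ whenever $y_t\ge u_2$. So with probability at least $2^{-n}$, the iterates equal $(y_t,0)$ for all $t$. For $t\ge2n$,
$$\mathbb E\|\nabla f(\mathbf x_t)\|\ge2^{-n}e^{2(t-n)}H\ge\epsilon.\qquad∎$$

### A.4 Proof of Lemma 4

Let $\eta_i$ be the step sizes when all stochastic gradients have norm $s$. Put $a_i=\sigma\eta_i$ and $y_t=\epsilon\sum_{i<t}\eta_i$. For a small universal $c_0$, let $n$ be the first index with
$$\epsilon^2\sum_{i<n}\eta_i>\frac\Delta3+c_0L_0\sigma^2\sum_{i<n}\eta_i^2.\tag{10}$$
It exists because the two sums grow like $\sqrt n$ and $\log n$. Define
$$\phi(u)=\int_u^\infty e^{-\mu(v-1)}dv,\qquad V=\frac\Delta3+c_0L_0Q(\mathbf q),\qquad f(y,\mathbf q)=V\phi(\epsilon y/V).$$
Then $f>0$ and $f(\mathbf 0)\le\Delta$. With $u=\epsilon y/V$,
$$\nabla f=\epsilon\phi'\mathbf e_1+(\phi-u\phi')\nabla V,\qquad\nabla^2f=(\phi-u\phi')\nabla^2V+\frac{\phi''}V(\epsilon\mathbf e_1-u\nabla V)^{\otimes2}.$$
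The functions $\phi-u\phi'$ and $u^2\phi''$ are bounded, and $0\le\phi''\le|\phi'|\le1$. Since $\|\nabla V\|^2\lesssim c_0L_0V$,
$$\|\nabla^2f\|\lesssim c_0L_0+\frac\epsilon\Delta|\partial_yf| .$$
The last term is at most $cL_1\|\nabla f\|$ if $G=\Delta L_1$, and at most $\epsilon^2/\Delta\le c^2L_0$ otherwise. Lemma 6(a) gives Assumption 1.

Use the fresh-coordinate oracle. By induction, for $t<n$ the iterate has $y=y_t$ and satisfies (2). Indeed, at such a point the minimality of $n$ gives $u\le1$, so $\nabla f(\mathbf x_t)=-\epsilon\mathbf e_1$.

Applying the AM–GM inequality to (10), and using $\sigma^2\ge s^2/2$,
$$\frac{(\sum_{i<n}\eta_i)^2}{\sum_{i<n}\eta_i^2}>N':=\frac23c_0N.\tag{11}$$
Cauchy–Schwarz gives $n>N'$. For $A_{\rm DAN}$, integral comparisons give
$$\Big(\sum_{i<n}\eta_i\Big)^2\le2\eta_0^2+\frac{8\eta^2n}{s^2},\qquad\sum_{i<n}\eta_i^2\ge\max\Big\{\eta_0^2,\ \frac{\eta^2}{s^2}\log\Big(1+\frac{ns^2}{\gamma^2}\Big)\Big\}.$$
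So (11) implies $N'<2+8n/\log(1+ns^2/\gamma^2)$. If $N'\ge4$, then
$$n\ge\frac{N'}{16}\log\Big(1+\frac{N's^2}{\gamma^2}\Big)\gtrsim N\log\Big(1+\frac{Ns^2}{\gamma^2}\Big).\qquad∎$$

### A.5 Proof of Lemma 5

Fix an instance and assume $\inf f=0$. For a small universal $\tau>0$, choose
$$T=\lceil(50/\tau)^2U\rceil,\qquad\bar b=\max\{\gamma,s\sqrt T\},\qquad\eta=\frac{50\Delta\bar b}{\epsilon^2T}.$$
Write
$$f_t=f(\mathbf x_t),\quad v_t=\|\nabla f(\mathbf x_t)\|,\quad d_t=\eta_t\|\mathbf g_t\|,\quad\bar\eta_t=\eta/b_t,\quad\alpha=\eta/\gamma,$$
so that $\eta_t\le\bar\eta_t\le\alpha$. All sums below are over $t<T$.

In *Regime I*, $\gamma\le s\sqrt T$. Then
$$\eta^2=2500R^2M/T,\qquad\eta^2(1+K)\le\tau^2R^2,\qquad L_0\eta^2\Lambda\le\tau^2\Delta.\tag{12}$$
In *Regime II*, $\gamma>s\sqrt T$. Then
$$\alpha=50\Delta/(\epsilon^2T),\qquad\alpha Gs^2/\epsilon^2\le\tau^2R/50.\tag{13}$$
In both regimes, it follows that $\alpha G\le\tau R$, $\alpha\sigma\le\tau R$ and $\alpha L_0\le\tau$.

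**Step 1: all steps are short.** If $d_t\le R$, integrating Assumption 1 along the step gives
$$f_{t+1}\le f_t-\eta_t\langle\nabla f(\mathbf x_t),\mathbf g_t\rangle+\tfrac12(L_0+L_1v_t)d_t^2.\tag{14}$$
Call step $t$ *clean* if $v_t\ge2\sigma$, and *noisy* otherwise.

A clean step has $\langle\nabla f(\mathbf x_t),\mathbf g_t\rangle\ge v_t^2/2$ and $\|\mathbf g_t\|\le3v_t/2$. If also $d_t\le6\tau R$, the last term of (14) is at most $6\tau\eta_tv_t^2$. Hence
$$f_{t+1}\le f_t-\tfrac14\eta_tv_t^2.\tag{15}$$
A noisy step has $\|\mathbf g_t\|\le3\sigma$ and $d_t\le3\alpha\sigma\le3\tau R$. Then (14) gives $f_{t+1}\le f_t+7\alpha\sigma^2$.

We now show by induction that $d_t\le6\tau R$ for all $t<T$.

In Regime I, Lemma 6(b) gives $d_0\le\alpha(4G+\sigma)\le5\tau R$. If $d_t\le R$, then $v_{t+1}\le2v_t+G$, so $\|\mathbf g_{t+1}\|\le2\|\mathbf g_t\|+3\sigma+G$. Since $b_{t+1}\ge\max\{\|\mathbf g_t\|,\gamma\}$,
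$$d_{t+1}\le2\eta+\alpha(3\sigma+G)\le6\tau R .$$

In Regime II, suppose the claim holds before time $t$. Then $f_t\le\Delta+7\alpha\sigma^2T\le350\Delta s^2/\epsilon^2$. Lemma 6(b) gives $v_t\le1400Gs^2/\epsilon^2$. By (13), $d_t\le(28\tau^2+\tau)R\le6\tau R$.

**Step 2: sums over noisy steps.** Let $B=\sigma^2/G$. In Regime I, call a noisy step *early* if $b_t\le B$, and *late* otherwise. In Regime II, call every noisy step early. We claim that, almost surely,
$$L_0\sum_{\rm noisy}d_t^2\lesssim\tau\Delta,\qquad L_1^2\sum_{\rm early}d_t^2\lesssim\tau^2,\qquad L_1^2\sum_{\rm late}\frac{d_t^4}{\bar\eta_t}\lesssim\tau\Delta.\tag{16}$$
If $\sigma=0$, the sums are empty. In Regime II, the claim follows from $\sum_{\rm noisy}d_t^2\le9\alpha^2\sigma^2T\le9\tau^2R^2$.

In Regime I, apply Lemma 7 to the numbers $\|\mathbf g_t\|^2\le9\sigma^2$ along each of the three subsequences. For all noisy steps, take $\varphi(u)=(\gamma^2+u)^{-1}$ to get
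$$\sum_{\rm noisy}d_t^2\le\eta^2\Big(\frac{9\sigma^2}{\gamma^2}+\log\Big(1+\frac{9\sigma^2T}{\gamma^2}\Big)\Big)\le\eta^2\Big(9K+\Lambda+\log\frac{9T}M\Big).$$
The first part of (16) follows from (12), $L_0R^2\le\Delta$, and $(M/T)\log(9T/M)\le3\sqrt{M/T}\le\tau$.

The squared gradient norms of the early steps total at most $B^2+9\sigma^2$. The same $\varphi$ gives
$$\sum_{\rm early}d_t^2\le\eta^2\Big(\frac{18\sigma^2}{\gamma^2}+\log\Big(1+\frac{B^2}{\gamma^2}\Big)\Big)\le18\eta^2K\le18\tau^2R^2 .$$

For late steps, take $\varphi(u)=(\max\{B,\gamma\}^2+u)^{-3/2}$. This gives $\sum_{\rm late}\|\mathbf g_t\|^2/b_t^3\le(9K+2)/B$. Hence
$$L_1^2\sum_{\rm late}\frac{d_t^4}{\bar\eta_t}\le9\sigma^2L_1^2\eta^3\,\frac{9K+2}B\le81\tau^3GL_1^2R^3\le81\tau^3\Delta .$$
This proves (16).

**Step 3: a weighted descent inequality.** Let $Z_t=-\bar\eta_t\langle\nabla f(\mathbf x_t),\mathbf g_t-\nabla f(\mathbf x_t)\rangle$ on noisy steps, and $Z_t=0$ on clean steps. The type of a step is determined before $\xi_t$ is drawn, so $Z_t$ is a bounded martingale difference. On a noisy step,
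$$-\eta_t\langle\nabla f(\mathbf x_t),\mathbf g_t\rangle\le-\bar\eta_tv_t^2+Z_t+6\sigma^2(\bar\eta_t-\eta_t).$$
For $A_{\rm DAN}$, the last term vanishes. For $A_{\rm AN}$, its sum is at most $6\alpha\sigma^2$, because $\eta_t=\bar\eta_{t+1}$. Here $\alpha\sigma^2\le\tau\Delta$: in Regime I this follows from $\gamma\ge\sigma^2/G$ and $\eta\le\tau R$, and in Regime II from (13).

It remains to bound the last term of (14). On a late step, Young's inequality gives
$$\tfrac12L_1v_td_t^2\le\tfrac12\bar\eta_tv_t^2+\frac{L_1^2d_t^4}{8\bar\eta_t}.$$
On an early step, Assumption 1 at $\mathbf x_{t+1}$ and Lemma 6(b) give
$$L_0+L_1v_t\le2(L_0+L_1v_{t+1})\le4L_0+6L_1^2f_{t+1}.$$

Let $\beta_t=3L_1^2d_t^2$ on early steps, and $\beta_t=0$ otherwise. Combining these estimates with (14)–(16), every step satisfies
$$(1-\beta_t)f_{t+1}\le f_t-\tfrac14\eta_tv_t^2+Z_t+E_t,$$
where $E_t\ge0$. For small $\tau$, we have $\sum E_t\le\Delta$ and $\sum\beta_t\le1/2$ almost surely.

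The weight $\lambda_t=\prod_{i<t}(1-\beta_i)$ lies in $[1/2,1]$ and is determined before $\xi_t$. Multiplying by $\lambda_t$, summing, and taking expectations gives
$$\mathbb E\sum\eta_tv_t^2\le16\Delta.\tag{17}$$

**Step 4: removing the step sizes.** Let $X=(\sum v_t^2)^{1/2}$. Then $b_T\le\gamma+\sigma\sqrt T+X\le2\bar b+X$, and $\eta_t\ge\eta/b_T$. The function $\psi(x)=x^2/(2\bar b+x)$ is convex and increasing on $[0,\infty)$. By Jensen's inequality and (17),
$$\psi(\mathbb EX)\le\frac{16\Delta}\eta=\frac{16\epsilon^2T}{50\bar b}<\frac{\epsilon^2T}{3\bar b}\le\psi(\epsilon\sqrt T).$$
Therefore $\min_{t<T}\mathbb Ev_t\le\mathbb EX/\sqrt T<\epsilon$. ∎

### A.6 Combining the Lemmas

We first show that, for either algorithm and all $\eta,\gamma$,
$$\mathcal T\gtrsim M.\tag{18}$$
Suppose $G=\Delta L_1$. If both step size conditions of Lemma 3 hold, then $\mathcal T=\infty$. If $\eta<C/L_1$, the third term of Lemma 2 is $\gtrsim M$. If the condition on $\eta/\gamma$ fails, the second term of Lemma 2 is $\gtrsim M$.

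Suppose instead that $G=\sqrt{\Delta L_0}$, so that $M=N$. Then (18) follows from Lemma 4 if $\sigma\ge\epsilon$, and from the first term of Lemma 2 otherwise.

For $A_{\rm DAN}$, Lemma 2 and (18) give $\mathcal T\gtrsim M(1+K)$. It remains to obtain $N\Lambda$, where $\Lambda=\log(1+Ms^2/\gamma^2)$.

- If $\sigma<\epsilon$, then $\Lambda\le4G^2/\gamma^2$, so $N\Lambda\le4MK$.
- If $N$ is below the constant of Lemma 4, then $N\Lambda\lesssim Ms^2/\gamma^2\le MK$.
- Otherwise, Lemma 4 and (18) give
$$N\Lambda\le N\log\Big(1+\frac{Ns^2}{\gamma^2}\Big)+N\log\frac MN\le N\log\Big(1+\frac{Ns^2}{\gamma^2}\Big)+M\lesssim\mathcal T .$$

Thus $\mathcal T\gtrsim U$ for every $\eta$, and Lemma 5 gives the matching upper bound. Lemmas 2 and 4 hold almost surely, as does Lemma 3 when $\gamma\le G$. This proves the last assertion of Theorem 1. ∎

## B Proof of Theorem 2

Since $G^2\asymp\Delta^2L_1^2+\Delta L_0$, the lower bound is (18). Its almost sure form follows as in A.6.

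For the upper bound, let $\gamma\ge Gs^2/\epsilon^2$. Then $\gamma\ge\max\{G,\sigma,\sigma^2/G\}$, so $K\le3$. Also $\Lambda\le1$. Hence $U\le5M$, and Lemma 5 applies. ∎

## C Auxiliary Lemmas

**Proof of Lemma 1.** Implicit constants here depend only on $C_1$. Put $S=\sqrt{F^2+P^2}$ and $W=w\cosh z$. Since $F>0$, the function $f=P+S$ is positive and $C^2$, and
$$S\nabla f=f\nabla P+F\nabla F.\tag{19}$$
At $z=0$, we have $P=0$, $S=f=F$ and $\nabla P=(\mathbf 0,(1-\theta^2)w)$. This gives the stated value and gradient.

*Upper bound on the Hessian.* The hypotheses give $|P|\le W$ and $\|\nabla P\|,\|\nabla^2P\|\lesssim W$. Since $|P|\ge w(|\sinh z|-|z|)$ and $\cosh z\lesssim1+|\sinh z|-|z|$, we have $W\lesssim w+|P|\lesssim S$. Hence
$$\|\nabla S\|\le\|\nabla F\|+\|\nabla P\|\lesssim S .$$
Also $S\le F+W\lesssim F\cosh z$, so $f=F^2/(S-P)\ge F^2/(2S)\gtrsim F/\cosh z$. Therefore $w^2\lesssim Fw\lesssim fW$.

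Differentiating (19) gives
$$S\nabla^2f=-\nabla f\,\nabla S^\top+\nabla P\,\nabla f^\top+f\nabla^2P+\nabla F\,\nabla F^\top+F\nabla^2F .$$
The estimates above now yield $\|\nabla^2f\|\lesssim\|\nabla f\|+fW/S$.

*Lower bound on the gradient.* It remains to show $S\|\nabla f\|\gtrsim fW$. Let $z_0\in(0,1]$ be a small constant. By (19), $S\partial_zf=fw(\cosh z-\theta^2)$. This is $\gtrsim fW$ if $\theta^2\le1/2$ or $|z|\ge z_0$.

In the remaining case, $f\lesssim F$ and $|\partial_1P|\lesssim w|z|$, with constants independent of $z_0$. For small $z_0$, (19) then gives
$$S|\partial_1f|\ge Fw/\sqrt2-f|\partial_1P|\ge Fw/2\gtrsim fW.\qquad∎$$

The last two lemmas are standard. We include their short proofs.

**Lemma 6.** *(a) If $f\in C^2$ and $\|\nabla^2f\|\le\frac12(L_0+L_1\|\nabla f\|)$, then the smoothness inequality of Assumption 1 holds.*

*(b) Under Assumption 1 with $\inf f=0$, the quantity $v=\|\nabla f(\mathbf x)\|$ satisfies*
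$$v\le4G\max\{1,f(\mathbf x)/\Delta\},\qquad L_1v\le L_0+3L_1^2f(\mathbf x).$$

*Proof.* (a) The case $L_1=0$ is immediate. Otherwise, fix a unit vector $\mathbf u$, and put $k(t)=\|\nabla f(\mathbf x+t\mathbf u)-\nabla f(\mathbf x)\|$ and $L=L_0+L_1\|\nabla f(\mathbf x)\|$. Then $k(t)\le\frac12\int_0^t(L+L_1k)$. Grönwall's inequality gives $k(t)\le(L/L_1)(e^{L_1t/2}-1)\le Lt$ for $t\le1/L_1$.

(b) Assume $v>0$. A step of length $v/(L_0+L_1v)\le1/L_1$ against the gradient lowers $f$ by at least $v^2/(2(L_0+L_1v))$. Hence $v^2\le2(L_0+L_1v)f(\mathbf x)$, and so $v\le2L_1f(\mathbf x)+\sqrt{2L_0f(\mathbf x)}$. The first claim follows from the definition of $G$, and the second from the AM–GM inequality. ∎

**Lemma 7.** *Let $0\le p_i\le\bar p$ and $S_i=\sum_{j<i}p_j$. If $\varphi\ge0$ is nonincreasing on $[0,\infty)$, then*
$$\sum_{i<k}p_i\varphi(S_i)\le\bar p\,\varphi(0)+\int_0^{S_k}\varphi .$$

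*Proof.* For each $i$,
$$p_i\varphi(S_i)\le\bar p\big(\varphi(S_i)-\varphi(S_{i+1})\big)+p_i\varphi(S_{i+1}).$$
The first terms telescope, and the second is at most $\int_{S_i}^{S_{i+1}}\varphi$. ∎
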